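# Linear Next-Token Predictors Have a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear next-token predictors with a chain of thought can learn any efficiently computable function when tokens are chosen greedily. We ask how much sampling noise this universality survives. For binary tokens with scores normalized to $[-1,1]$, we show that there is a sharp transition at softmax temperature $1$. Below it, chains of polynomial length compute and learn all polynomial-size circuits. Above it, they compute exactly the majority votes of parities of logarithmic size. At temperature $1$ they compute all of $\mathsf{NC}^1$ and nothing outside $\mathsf{TC}^1$. The last bound comes from a new decoding algorithm: at or above the critical temperature, $T$ tokens can be sampled exactly in $O(\log T)$ parallel rounds. We also show that the best advantage on any function of $n$ relevant bits is within $1/n$ of the Curie–Weiss magnetization, and that parity has length complexity $\Theta(n\log n)$ at every temperature strictly between $0$ and $1$.

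## 1 Introduction

A language model that writes intermediate steps can solve problems far beyond the reach of one prediction. Malach (2024) showed that this holds even for linear models: trained on suitable Chain-of-Thought (CoT) data, a linear auto-regressive (AR) predictor learns any efficiently computable function. The only non-linearity in such a model is the step that turns scores into a token. Malach's analysis takes this step to be an argmax, so that each token is a threshold gate.

At a positive temperature, the same step is a weaker non-linearity and also a source of noise. So how hot can sampling be before a linear predictor stops being a universal learner?

Temperature has meaning only once the scale of the scores is fixed, and we require them to lie in $[-1,1]$. This loses nothing under greedy decoding, which ignores scale. We allow polynomially many tokens, and a majority vote over polynomially many independent runs, as in self-consistency decoding (Wang et al., 2023). A single run therefore needs only an inverse-polynomial *advantage* over guessing.

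**Theorem 1.1 (informal).** *Linear next-token predictors are universal learners at every temperature $\tau<1$. At $\tau=1$ their power drops to logarithmic depth, and at $\tau>1$ it drops to depth two.*

The table gives the precise picture. Here $m(\tau)$ is the largest solution of $m=\tanh(m/\tau)$, the spontaneous magnetization of the Curie–Weiss model. It is positive exactly when $\tau<1$.

| | $0<\tau<1$ | $\tau=1$ | $\tau>1$ |
|---|---|---|---|
| Functions computed | exactly $\mathsf{P/poly}$ | between $\mathsf{NC}^1$ and $\mathsf{TC}^1$ | exactly the polynomial-size majorities of $O(\log n)$-bit parities |
| Best advantage on $n$-bit parity, at any length | $m(\tau)+O(1/n)$ | $n^{-\Theta(1)}$ | $2^{-\Theta(n)}$ |

The low-temperature construction adapts classical fault tolerance. Our main contribution is to show that it cannot be pushed further, even to the critical point. There, a signal decays only polynomially as it passes along the chain, so dependencies of polynomial length affect the answer. Nevertheless, we show that the entire chain can be generated in logarithmically many rounds. The algorithm lets a token commit to *copying* an earlier token before the value of that token is known.

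**Remark 1.2.** We work in the setting of Malach's universality theorem: two tokens, and separate weights at each position. The transition can also be stated without a temperature. Consider the linear softmax models that give each token probability at least $p$ in every context. The critical value is then $p=1/(1+e^2)\approx0.119$.

## 2 Related Work

**Linear AR Models.** Malach (2024) proved universality, introduced length complexity, and showed that $O(\log n)$ greedy tokens suffice for parity. Joshi et al. (2025) and Magen et al. (2026) simulate circuits with one threshold function shared by all positions. Doron-Arad et al. (2026) study the learnability of stochastic generators, including logistic ones. Their weights are unbounded, so threshold behavior can be recovered by scaling. We ask what remains when scaling is unavailable. As distributions, our models are sigmoid belief networks (Neal, 1992).

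**Noisy Computation.** Our low-temperature and critical constructions use the replication and restoration scheme of von Neumann (1956). Sharp noise thresholds are known for formulas of fixed odd fan-in (Hajek & Weller, 1991; Evans & Schulman, 2003), and temperature-driven transitions in recall are known for layered associative networks (Meir & Domany, 1988). We allow arbitrary fan-in, fan-out and wiring, and we study what can still be computed after constant advantage is lost. Our parity lower bound follows the principle used for noisy circuits of bounded fan-in by Reischuk & Schmeltz (1991) and Gács & Gál (1994): an input that is consulted too little may be lost entirely. Here, however, every token may depend on every input.

**Parallel Sampling.** Liu & Yin (2022) simulate $T$ steps of single-site dynamics on $n$ sites in $O(T/n+\log n)$ rounds when total influences are bounded. Chen et al. (2025) give polylogarithmic-depth Ising samplers when the spectral norm of the interactions is bounded away from its critical value. Our sampler needs $O(\log T)$ rounds and no gap from criticality, under a stronger norm condition than that of Liu & Yin. It builds on bounding chains (Huber, 2004) and pointer doubling (Wyllie, 1979). Representing a spin update by random references to earlier spins is also the basis of information percolation (Lubetzky & Sly, 2016).

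**Other Techniques.** We use disagreement couplings in the style of Dobrushin (1970), the interpolation method of Barvinok (2016), and the argument of Adleman (1978) for fixing randomness.

## 3 Theory

Section 3.1 shows that universal learning survives below temperature $1$. Section 3.2 treats the limits at and above that temperature, and Section 3.3 turns to length complexity. All proofs are in Appendix A.

Let the dictionary be $\{\pm1\}$. Any embedding of two tokens is affine in the token, so a linear predictor gives each candidate an affine score. Only the difference of the two scores matters, and we write them as $\pm\ell_t$.

**Definition 3.1.** A *model* of length $T$ on inputs $x\in\{\pm1\}^n$ is a sequence of scores
$$\ell_t=b_t+\sum_{i\le n}v_{ti}x_i+\sum_{s<t}w_{ts}z_s,\qquad t=1,\dots,T,$$
with $|\ell_t|\le1$ in every context. Equivalently, $|b_t|+\sum_i|v_{ti}|+\sum_s|w_{ts}|\le1$. At temperature $\tau=1/\beta$, the token $z_t$ equals $a\in\{\pm1\}$ with probability proportional to $e^{\beta a\ell_t}$, so
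$$\mathbb E[z_t\mid x,z_{<t}]=\tanh(\beta\ell_t).$$
We write $F(x)=\mathbb E[z_T\mid x]$.

**Definition 3.2.** A model computes $f:\{\pm1\}^n\to\{\pm1\}$ with *advantage* $\gamma$ if $f(x)F(x)\ge\gamma$ for all $x$. Let $\mathrm{adv}_\tau(f)$ be the supremum of the advantage over models of all lengths. Let $\mathsf{LIN}(\tau)$ be the class of function families computed with length $\mathrm{poly}(n)$ and advantage $1/\mathrm{poly}(n)$.

All classes are non-uniform. A *circuit* has AND and OR gates of fan-in two, with free negations. $\mathsf{NC}^1$ consists of the families with circuits of depth $O(\log n)$, and $\mathsf{TC}^1$ of those with polynomial-size threshold circuits of depth $O(\log n)$. The temperature is fixed, and hidden constants may depend on it.

### 3.1 Learnability Results

For $\tau<1$, the map $y\mapsto\tanh(\beta y)$ has stable fixed points $\pm m(\tau)$. A block of tokens can therefore store a bit in its mean.

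**Theorem 3.3.** *Fix $0<\tau<1$ and $\epsilon>0$. Every circuit with $K\ge2$ gates is computed with advantage $m(\tau)-\epsilon$ by a model of length $O(K\log K)$. Moreover, $\mathsf{LIN}(\tau)=\mathsf{P/poly}$.*

Training on the chains of this model is a convex problem, which gives universal learning.

**Corollary 3.4.** *Fix $0<\tau<1$. Let $f$ have a circuit with $K\ge2$ gates, and let $\mathcal D$ be any input distribution. There is a distribution of CoT sequences of length $O(K\log K)$, with prompts from $\mathcal D$, such that SGD on $\mathrm{poly}(n,K,1/\epsilon,1/\delta)$ samples returns, with probability at least $1-\delta$, a model satisfying*
$$\Pr_{x\sim\mathcal D}\big[f(x)\hat F(x)<m(\tau)/4\big]\le\epsilon .$$

### 3.2 Approximation Results

The advantage in Theorem 3.3 is essentially optimal, whatever the function and the length.

**Theorem 3.5.** *For every $\tau>0$ and every $f$ that depends on all $n$ of its variables,*
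$$m(\tau)\le \mathrm{adv}_\tau(f)\le m(\tau)+1/n .$$

Thus constant advantage disappears at $\tau=1$. This alone does not rule out universality, since voting amplifies an inverse-polynomial advantage.

**At the Critical Temperature**

At $\tau=1$ every signal decays to zero. But large signals decay faster than small ones, so repeated application of $\tanh$ equalizes their magnitudes. This restores a bit at the price of a constant factor in amplitude.

**Theorem 3.6.** *At $\tau=1$, every circuit of depth $d\ge1$ is computed with advantage $20^{-d}/2$ by a model of length $2^{O(d)}$. Hence $\mathsf{NC}^1\subseteq\mathsf{LIN}(1)$.*

Our central result shows that logarithmic depth is also the limit. For a fixed prompt, every model at temperature $\tau\ge1$ has the form
$$\mathbb E[z_t\mid z_{<t}]=\tanh\Big(c_t+\sum_{s<t}w_{ts}z_s\Big),\qquad \sum_{s<t}|w_{ts}|\le1. \tag{1}$$

**Theorem 3.7.** *There is an algorithm that samples $(z_1,\dots,z_T)$ exactly from any process of the form (1), with arbitrary real $c_t$. The probability that it needs more than $J$ rounds is at most $T^2(3/4)^J$. In each round, all positions in parallel compute two weighted sums, make one random choice, and perform five pointer-doubling steps.*

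The theorem also applies to Glauber dynamics, along any fixed update schedule, for an Ising model whose interaction matrix has absolute row sums at most $1$. Each update is one token. This includes the critical Curie–Weiss model, whose dynamics needs order $n^{3/2}$ updates to mix (Levin et al., 2010).

**Corollary 3.8.** *For every model of length $T$ at temperature $\tau\ge1$ and every $\gamma\in(0,1)$, some threshold circuit of size $\mathrm{poly}(n,T,1/\gamma)$ and depth $O(\log(2T/\gamma))$ outputs $\operatorname{sign}F(x)$ whenever $|F(x)|\ge\gamma$. Hence $\mathsf{LIN}(1)\subseteq\mathsf{TC}^1$.*

So, unless $\mathsf P\subseteq\mathsf{TC}^1$, linear predictors are universal if and only if $\tau<1$.

**Above the Critical Temperature**

For a multilinear polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Define
$$P(f)=\min\{\deg p+\log_2\|p\|_1:\ f(x)p(x)\ge1\text{ for all }x\}.$$
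This measure determines the best advantage on every function, up to a constant in the exponent.

**Theorem 3.9.** *For every $\tau>1$ there is a constant $C$ such that all $f$ satisfy*
$$P(f)/C-1\ \le\ \log_2\frac1{\mathrm{adv}_\tau(f)}\ \le\ C\,(P(f)+1).$$
*Moreover, $\mathsf{LIN}(\tau)$ consists exactly of the majority votes of polynomially many, possibly negated, parities of $O(\log n)$ bits each.*

The proof bounds all higher derivatives of $F$, uniformly in the length of the chain.

### 3.3 Length Complexity

Let $\chi(x)=\prod_{i\le n}x_i$ be parity. It has circuits of size $O(n)$ and depth $O(\log n)$. It is orthogonal to all polynomials of degree less than $n$, so $P(\chi)=n$. Theorems 3.5, 3.6 and 3.9 now give the last row of the table. In particular, $\mathsf{LIN}(\tau)\subsetneq\mathsf{LIN}(1)$ for all $\tau>1$, unconditionally.

Even in the universal phase, the length complexity of parity is exponentially larger than under greedy decoding.

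**Theorem 3.10.** *Fix $0<\tau<1$ and $0<\gamma<m(\tau)$. The shortest model that computes $n$-bit parity with advantage $\gamma$ has length $\Theta(n\log n)$.*

## 4 Discussion

For linear predictors, the ability to reason sequentially and the difficulty of decoding in parallel begin at the same temperature. Below it, a chain can carry out any efficient computation. At or above it, the whole chain can be sampled in logarithmically many rounds.

We have not identified $\mathsf{LIN}(1)$ exactly: our two bounds agree on logarithmic depth but differ in the gates allowed. We also leave open larger dictionaries and weights shared across positions. The critical value $1$ refers to normalized scores, and is not a prediction about the temperature setting of deployed models.

## A Proofs

Throughout, $m=m(\tau)$.

Two constructions use *blocks*. A block consists of $N$ tokens with a common score $\ell$. This score is an affine function of the inputs and of the means of earlier blocks, with coefficients of total absolute value at most $1$, so it satisfies Definition 3.1. Given the past, the tokens of a block are i.i.d. By Hoeffding's inequality, if there are $B$ blocks and
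$$N\ge2\eta^{-2}\ln(2B/\delta), \tag{2}$$
then with probability at least $1-\delta$ every block mean is within $\eta$ of the corresponding value $\tanh(\beta\ell)$.

### Proof of Theorem 3.3

Put $\alpha=\min(\epsilon/2,m/6)$ and $\phi(y)=\tanh(\beta y)$. Say that $y$ encodes the bit $b$ if $|y-bm|\le\alpha$. Inputs and constants are encoded by $mx_i$ and $\pm m$, and negation is a change of sign.

AND and OR are majorities of three bits, one of them constant. If $y$ is the average of three encodings and $b$ is the majority bit, then
$$1\ge by\ge(m-3\alpha)/3\ge m/6 .$$
The iterates of the increasing map $\phi$ converge to $m$ from both endpoints of $[m/6,1]$. So for some constant $R$, the $R$-th iterate maps this whole interval to within $\alpha/2$ of $m$.

For each gate use $R$ blocks. The first has score $y$, and each later one has the mean of the preceding block as its score. Choose a constant $\eta$ with $\eta R\beta^R\le\alpha/2$. Since $\phi$ is odd and $\beta$-Lipschitz, the last block encodes $b$ on the event described after (2).

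Take $\delta=\epsilon/4$ and $B=RK$, so that $N=O(\log K)$ suffices. Append one token whose score is the encoding of the output. Since $\phi(m-\alpha)\ge m-\alpha$, its advantage is at least $m-\alpha-2\delta\ge m-\epsilon$.

This gives $\mathsf{P/poly}\subseteq\mathsf{LIN}(\tau)$. Conversely, sample each token by comparing $\tanh(\beta\ell_t)$ with a uniform number in $[-1,1]$. Once these numbers are fixed, every token is a threshold gate, and threshold gates have polynomial-size circuits. The majority of $O(n/\gamma^2)$ runs errs on a given input with probability less than $2^{-n}$. Hence some fixed choice of the numbers is correct on all inputs. ∎

### Proof of Corollary 3.4

Generate the data with the model of Theorem 3.3, with advantage $\gamma=m/2$.

We use the standard SGD guarantee (Shalev-Shwartz & Ben-David, 2014, Chapter 14). For a convex $L$-Lipschitz loss on a closed convex subset of the Euclidean unit ball containing $0$, averaged projected SGD on $M$ samples has expected excess loss at most $L/\sqrt M$.

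Apply it at each position, over the $\ell_1$ unit ball, to the loss $\ln(1+e^{-2\beta z_t\ell_t})$. Here $L=2\beta\sqrt{n+T}$. By the chain rule, the excess losses sum to the KL divergence from the true to the learned law of the chain, averaged over $x$. Its expectation is thus at most $TL/\sqrt M$.

If $f(x)\hat F(x)<\gamma/2$, the two laws at $x$ have total variation distance at least $\gamma/4$. By Pinsker's inequality their divergence is at least $\gamma^2/8$. The expected mass of such inputs is therefore at most $8TL/(\gamma^2\sqrt M)$. Choose $M$ to make this at most $\epsilon\delta$, and apply Markov's inequality. ∎

### Proof of Theorem 3.5

The lower bound follows from Theorem 3.3 when $\tau<1$. Otherwise $m=0$ and it is trivial.

For the upper bound, choose for each $i$ two inputs that differ only in coordinate $i$ and have different values of $f$. Run the model on both with the same uniform numbers, and let $d_t^i$ be the probability that the runs disagree at position $t$. For $q\ge0$,
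$$\frac{\tanh(a+q)-\tanh(a-q)}2=\frac{\sinh 2q}{\cosh2a+\cosh2q}\le\tanh q .$$
Together with Jensen's inequality, this gives
$$d_t^i\le\tanh\Big(\beta\Big(|v_{ti}|+\sum_s|w_{ts}|d_s^i\Big)\Big).$$
Since $m$ is the largest fixed point, $\tanh(\beta y)\le\max(m,y)$ for $y\ge0$. So $e_t^i=\max(d_t^i-m,0)$ satisfies
$$e_t^i\le|v_{ti}|+\sum_s|w_{ts}|e_s^i .$$
By induction on $t$, we get $\sum_ie_t^i\le1$. Hence $d_T^i\le m+1/n$ for some $i$. Advantage $\gamma$ forces $d_T^i\ge\gamma$ for every $i$. ∎

### Proof of Theorem 3.6

For $0<y\le1$,
$$y^{-2}+\tfrac23\le(\tanh y)^{-2}\le y^{-2}+1. \tag{3}$$
Indeed, $(\tanh y)^{-2}=1+(\sinh y)^{-2}$ and $y^2\le\sinh^2y\le y^2/(1-y^2/3)$. The last inequality holds because successive coefficients of $\sinh^2y$, as a series in $y^2$, have ratio at most $1/3$.

Say that $y$ encodes $b$ *at scale $a$* if $a\le by\le3a/2$. Inputs and constants encode themselves at scale $1$, and any encoding can be scaled down. We encode each gate of depth $k$ at scale $20^{-k}$.

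Let $y$ be the average of three encodings at scale $a=20^{-(k-1)}$, and let $b$ be the majority bit. Then $by\ge a/6$. Apply $\tanh$ exactly $R=324/a^2$ times, obtaining $y'$. By (3),
$$216/a^2\le (y')^{-2}\le360/a^2,\qquad\text{so}\qquad a/19\le by'\le a/14 .$$
Implement these iterations by $R$ blocks, with $\eta=20^{-3d-4}$. Since $\tanh$ is $1$-Lipschitz, the accumulated error is at most $R\eta\le a/400$. The last block mean, multiplied by $b$, then lies in $[a/20,3a/40]$. It thus encodes $b$ at scale $a/20$.

There are at most $2^d$ gates, and hence $2^{O(d)}$ blocks. With $\delta=20^{-d}/8$, condition (2) holds for $N=2^{O(d)}$. A final token whose score is the output encoding has advantage at least $\tanh(20^{-d})-2\delta\ge20^{-d}/2$. ∎

### Proof of Theorem 3.7

**Rules and shortcuts.** Add a position $0$ with $z_0=1$. Every position $t\ge1$ starts *open*, and at some point it receives a permanent *rule*. There are two kinds:

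- A *constant* rule is $z_t=\pm z_0$.
- A *copy* rule is $z_t=\operatorname{sign}(w_{ts})z_s$, for some $1\le s<t$.

Rules are signed edges pointing to earlier positions. A position with a rule also keeps a signed *shortcut*, initially equal to its edge. In a *doubling step*, all shortcuts are simultaneously composed with the shortcuts of their targets, where those exist. A position is *known* once its shortcut points to $0$. The sign of the shortcut is then its value.

**The rounds.** Number the rounds $j=0,1,\dots$, and let $U_j$ be the set of positions not known at the start of round $j$. Fix $t$, write $w_s=w_{ts}$, and define
$$\mu_j=c_t+\sum_{s\notin U_j}w_sz_s,\qquad q_j=\sum_{s\in U_j}|w_s|,\qquad I_j=[\mu_j-q_j,\ \mu_j+q_j].$$
The intervals $I_j$ are nested. Hence
$$\kappa_j=\max_{y\in I_j}\tanh^2y$$
is non-increasing in $j$, and $\tanh'\ge1-\kappa_j$ on $I_j$. Set $\kappa_{-1}=1$.

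Let $g_\pm(y)=(1\pm\tanh y)/2$, and let $y_j^\pm=\mu_j\mp q_j$ be the endpoint of $I_j$ that minimizes $g_\pm$. Round $j$ assigns the following *masses* to the possible rules of $t$.

- Copying $s\in U_j$ gets mass $(\kappa_{j-1}-\kappa_j)|w_s|$.
- The constant $\pm1$ gets mass $g_\pm(y_0^\pm)$ if $j=0$. If $j\ge1$, it gets
$$g_\pm(y_j^\pm)-g_\pm(y_{j-1}^\pm)-\tfrac12(1-\kappa_{j-1})\,|y_j^\pm-y_{j-1}^\pm| .$$

All masses are non-negative, the last by the bound on $\tanh'$ over $I_{j-1}$. Let $u_j$ be one minus the total mass assigned through round $j$, with $u_{-1}=1$. We show below that $u_j\ge0$.

If $t$ is open at the start of round $j$, it chooses each rule with probability equal to that rule's mass in this round divided by $u_{j-1}$. Otherwise it stays open. Different positions use independent randomness. The round ends with five doubling steps.

**Exactness.** The masses for $t$ depend only on the randomness of positions before $t$. Condition on all of that randomness. By induction on $t$, assume that each $s<t$ becomes known, say during round $k_s$. Thus $s\in U_j$ exactly when $j\le k_s$.

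Through round $j$, copying $s$ has received total mass $(1-\kappa_{\min(j,k_s)})|w_s|$. When $s$ becomes known with $\pm w_sz_s>0$, the endpoint $y^\pm$ moves inward by $2|w_s|$, and the other endpoint is unaffected. So the terms subtracted from the constant masses are exactly the masses of copying known positions with the same outcome.

By telescoping, the constant $\pm1$ and the copies of positions outside $U_j$ with outcome $\pm1$ have combined mass $g_\pm(y_j^\pm)$. The remaining copies have mass $(1-\kappa_j)q_j$. Therefore
$$u_j=\frac{\tanh(\mu_j+q_j)-\tanh(\mu_j-q_j)}2-(1-\kappa_j)q_j=\frac12\int_{I_j}\big(\kappa_j-\tanh^2y\big)\,dy\ \ge0. \tag{4}$$
The choices are thus well defined. Position $t$ is open after round $j$ with probability $u_j$, and it chooses a given rule in round $j$ with probability equal to that rule's mass.

Once all earlier positions are known, $q_j=u_j=0$. Then $t$ has a rule and is known by the end of that round. Its value is $\pm1$ with probability $g_\pm(c_t+\sum_sw_sz_s)$, which is (1).

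**A bound on waiting.** We claim that
$$u_j\le\tfrac34\kappa_jq_j. \tag{5}$$
We may assume $q_j>0$ and, by symmetry, that $I_j=[a,b]$ with $|a|\le b$. Concavity of $\tanh$ on $[0,b]$ gives $\tanh^2y\ge\kappa_jy^2/b^2$ on $I_j$. The average of $y^2$ over $I_j$ is $(a^2+ab+b^2)/3\ge b^2/4$. Substituting in (4) proves (5).

**The speed of doubling.** Put $\lambda=4/3$, and let $a_t$ be the round in which $t$ receives its rule. Give the edge leaving $t$ weight $\lambda^{a_t}$. Call a path of rule edges *$j$-light* if all its edges were chosen by round $j$ and its total weight is at most $\frac{16}3\lambda^j$. Subpaths of $j$-light paths are $j$-light.

*Claim 1. After round $j$, the shortcut from the start of any non-empty $j$-light path reaches its end or goes beyond it.*

We use induction on $j$. The path has at most five edges from round $j$. Removing them leaves at most six subpaths of older edges, and none if $j=0$. Each has weight at most $2\cdot\frac{16}3\lambda^{j-1}$. Removing a weighted median edge splits each of them into two, possibly empty, $(j-1)$-light paths.

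The path therefore consists of at most $5+6\cdot3=23$ pieces, each a single edge or a $(j-1)$-light path. Before the doubling steps of round $j$, the shortcut from any non-final vertex of a piece reaches at least the end of that piece. After $i$ doubling steps it clears at least $2^i$ pieces, counting its own, or else it has reached the end of the path. Since $2^5\ge23$, the claim follows.

**A potential.** Define
$$\Phi_t=\begin{cases}\lambda^{a_t}&\text{if $t$ has a constant rule,}\\ \Phi_s+\frac14\lambda^{a_t}&\text{if $t$ copies $s$.}\end{cases}$$

*Claim 2. For every $t$, we have $\lambda^{k_t}\le\Phi_t$.*

We use induction on $t$. Choose $j\ge0$ with $\lambda^j\le\Phi_t<\lambda^{j+1}$, and consider the path from $t$ to $0$. Every position $r\ge1$ on it satisfies $\lambda^{a_r}\le\Phi_t$. For the constant rule this is immediate. If $r$ copies $s$, then $a_r\le k_s$, so $\lambda^{a_r}\le\Phi_s\le\Phi_t$ by induction.

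Hence all edges of the path were chosen by round $j$. Its weight is at most $4\Phi_t<\frac{16}3\lambda^j$. Claim 1 now gives $k_t\le j$.

*Claim 3. Conditioned on the randomness of the earlier positions, $\mathbb E\,\Phi_t\le1+\sum_s|w_s|\Phi_s$.*

Write
$$\Phi_t=\lambda^{a_t}+\sum_s\mathbf 1[t\text{ copies }s]\,\big(\Phi_s-\tfrac34\lambda^{a_t}\big).$$
By (5), the first term has expectation
$$1+(\lambda-1)\sum_{j\ge0}\lambda^ju_j\ \le\ 1+\tfrac34(\lambda-1)\sum_s|w_s|\sum_{j=0}^{k_s}\lambda^j\kappa_j .$$
The second term has expectation
$$\sum_s|w_s|\Big[(1-\kappa_{k_s})\Phi_s-\tfrac34\sum_{j=0}^{k_s}\lambda^j(\kappa_{j-1}-\kappa_j)\Big].$$
Summation by parts gives
$$\sum_{j=0}^{k}\lambda^j(\kappa_{j-1}-\kappa_j)=1+(\lambda-1)\sum_{j=0}^k\lambda^j\kappa_j-\lambda^{k+1}\kappa_k .$$
When we add the two terms, the sums over $j$ cancel. Since $\frac34\lambda=1$, we are left with
$$\mathbb E\,\Phi_t\le1+\sum_s|w_s|\Big[(1-\kappa_{k_s})\Phi_s+\kappa_{k_s}\lambda^{k_s}-\tfrac34\Big].$$
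By Claim 2, each bracket is at most $\Phi_s$. This proves Claim 3.

Since $\sum_s|w_s|\le1$, induction gives $\mathbb E\,\Phi_t\le t$ unconditionally. Claim 2 and Markov's inequality give $\Pr[k_t\ge J]\le t\lambda^{-J}$. A union bound over $t$ completes the proof. ∎

### Proof of Corollary 3.8

Divide the scores by $\tau$, so that the temperature is $1$. Round every coefficient toward zero to a multiple of $1/N$, where $N=\lceil2T(n+T)/\gamma\rceil$. Each next-token probability changes by at most $(n+T)/(2N)$, so $F$ changes by at most $\gamma/2$.

Run the sampler for $J=O(\log(2T/\gamma))$ rounds, with $T^2(3/4)^J\le\gamma/8$. Output $z_T$ if it is known, and $1$ otherwise. The mean of this output is within $3\gamma/4$ of the original $F(x)$.

The randomness can be drawn independently of $x$. For each position and round, use one uniform number to choose among four options: constant $1$, constant $-1$, copy, and stay open. Also order the positions $s$ with $w_{ts}\ne0$ by independent exponential clocks of rates $|w_{ts}|$. The first unknown position in this order has the right distribution for the copy target.

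With the randomness fixed, each round is a constant-depth threshold circuit of polynomial size:

1. The endpoints of $I_{j-1}$ and $I_j$ are multiples of $1/N$ in $[-1,1]$. They are affine in the inputs and in the indicators "known with value $\pm1$", so threshold gates with polynomial weights identify them.
2. The chosen option depends only on these four endpoints. It is read from a table of size $O(N^4)$.
3. With shortcuts in one-hot form, finding the first unknown position and doubling take constant-depth AND/OR circuits of unbounded fan-in.

Finally, take the majority of $O(n/\gamma^2)$ independent copies. By Hoeffding's inequality and a union bound, some choice of the randomness is correct on every $x$ with $|F(x)|\ge\gamma$. ∎

### Proof of Theorem 3.9

Here $\beta<1$. Put $r=(1-\beta)/8$.

**Derivatives of $F$.** Identify a function $G$ on a Boolean cube with its multilinear extension. Let $D_SG$ be its mixed derivative in the variables $S$. Let $a_S(G)$ be the maximum of $|D_SG|$ on the solid cube, which is attained at a vertex. Define
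$$\mathcal N(G)=\sum_Sr^{|S|}a_S(G).$$
We show that $\mathcal N(F)\le2$.

Let $g$ be the restriction of $\tanh(\beta\ell_t)$ to the Boolean cube, and denote the non-constant coefficients of $\ell_t$ by $w_i$. At a vertex, $D_Ug$ is an average of the corresponding mixed derivative of the smooth function $\tanh(\beta\ell_t)$. So for $|U|=k$,
$$a_U(g)\le\beta^k\,\sup_{\mathbb R}|\tanh^{(k)}|\,\prod_{i\in U}|w_i| .$$
We have $\sup|\tanh'|=1$. Also $\sup|\tanh^{(k)}|\le k!\,2^k$ by Cauchy's estimate, because $|\tanh\zeta|\le1$ when $|\operatorname{Im}\zeta|\le\pi/4$. Since $\sum_{|U|=k}\prod_{i\in U}|w_i|\le1/k!$, it follows that
$$\sum_{U\ne\emptyset}r^{|U|}a_U(g)\le\beta r+\sum_{k\ge2}(2r)^k\le\beta r+8r^2=r. \tag{6}$$

Now let $G=A+z_tB$ be a function of $(x,z_{\le t})$. Averaging over the token $z_t$ turns it into the function $G'=A+gB$ on the smaller cube. Let $M_U$ denote uniform averaging over the variables $U$. The discrete product rule gives, at every vertex,
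$$D_SG'=\big[D_SA+(M_Sg)\,D_SB\big]+\sum_{\emptyset\ne U\subseteq S}(M_{S\setminus U}D_Ug)\,(M_UD_{S\setminus U}B).$$
The bracket is $D_SG$ evaluated at $z_t=M_Sg\in[-1,1]$. Hence
$$a_S(G')\le a_S(G)+\sum_{\emptyset\ne U\subseteq S}a_U(g)\,a_{(S\setminus U)\cup\{t\}}(G).$$
Multiply by $r^{|S|}$, sum over the sets $S$ not containing $t$, and apply (6). This gives $\mathcal N(G')\le\mathcal N(G)$. Starting from $G=z_T$ and averaging out the tokens in reverse order, we obtain $\mathcal N(F)\le1+r\le2$.

**From a model to a polynomial.** Let $F_k$ be the homogeneous part of $F$ of degree $k$. Its coefficients are the numbers $D_SF(0)$ with $|S|=k$, so $\|F_k\|_1\le2r^{-k}$.

Let $\Omega\subset\mathbb C$ be the open $r$-neighborhood of $[-1,1]$. For $\zeta\in\Omega$ and $x\in\{\pm1\}^n$, expand $F$ around $\zeta_0x$, where $\zeta_0\in[-1,1]$ is nearest to $\zeta$. This shows that $|F(\zeta x)|\le\mathcal N(F)\le2$.

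By the Riemann mapping theorem, there is a holomorphic map $\omega$ from the unit disc onto $\Omega$ with $\omega(0)=0$ and $\omega(\rho)=1$, where $\rho\in(0,1)$ depends only on $r$. Expand
$$F(\omega(u)x)=\sum_kF_k(x)\,\omega(u)^k=\sum_jH_j(x)\,u^j .$$
Cauchy's estimate gives $|H_j(x)|\le2$. Since $\omega(0)=0$ and $|\omega|\le2$, the coefficient of $u^j$ in $\omega^k$ vanishes for $k>j$ and has modulus at most $2^k$. So $H_j$ has degree at most $j$, and $\|H_j\|_1\le4(2/r)^j$.

The polynomial $p=\operatorname{Re}\sum_{j\le d}\rho^jH_j$ therefore satisfies
$$\deg p\le d,\qquad\|p\|_1\le8(2/r)^d,\qquad|F(x)-p(x)|\le\frac{2\rho^{d+1}}{1-\rho}.$$
If the model has advantage $\gamma>0$, take $d=O(1+\log(1/\gamma))$ so that the error is at most $\gamma/2$. Then $\tilde p=2p/\gamma$ satisfies $f\tilde p\ge1$. Hence $P(f)=O(1+\log(1/\gamma))$, which is the first inequality.

Now sample $O(n\|\tilde p\|_1^2)$ signed monomials of $\tilde p$, with probabilities proportional to the absolute values of their coefficients. By Hoeffding's inequality and a union bound, their majority equals $f$ with positive probability. If $\gamma\ge1/\mathrm{poly}(n)$, these are polynomially many parities of $O(\log n)$ bits.

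**From a polynomial to a model.** We first multiply two bits $u,y$, each a token, an input or the constant $1$. For each $\sigma\in\{\pm1\}^2$, generate a token $z_\sigma$ with score $(1+\sigma_1u+\sigma_2y)/3$. Then generate a fifth token with score $-\frac\eta4\sum_\sigma\sigma_1\sigma_2z_\sigma$.

By symmetry, the conditional mean of the fifth token is odd in $u$ and odd in $y$. It therefore equals $\alpha uy$, where
$$\alpha=\tfrac{\beta\eta}4\big(3\tanh(\beta/3)-\tanh\beta\big)+O(\eta^3).$$
By strict concavity of $\tanh$, we can fix a small constant $\eta$ with $\alpha>0$. Chaining $d\ge1$ such gadgets gives, for any $|S|\le d$, a token $z_S$ with mean exactly $\alpha^d\prod_{i\in S}x_i$.

Let $p=\sum_Sp_S\prod_{i\in S}x_i$ have degree at most $d$ and satisfy $fp\ge1$. Put $\Delta=\alpha^d/\|p\|_1\le1$, and give the final token the score $\sqrt\Delta\sum_Sp_Sz_S/\|p\|_1$. Since $|\tanh y-y|\le|y|^3/3$, its advantage is at least
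$$\beta\Delta^{3/2}-\beta^3\Delta^{3/2}/3\ \ge\ \tfrac23\beta\Delta^{3/2}.$$
This proves the second inequality.

The model uses $5d$ tokens per monomial, plus the final token. A polynomial-size majority of $O(\log n)$-bit parities supplies such a $p$ with $d=O(\log n)$, polynomially many monomials and polynomial norm. It therefore lies in $\mathsf{LIN}(\tau)$. ∎

### Proof of Theorem 3.10

The upper bound follows from Theorem 3.3. For the lower bound, put $\eta=(1-\tanh\beta)/2$ and $c=\eta/(8\beta)$. We show that every model of length $T\le cn\ln n$ has advantage $o(1)$ on parity.

**Choosing inputs that barely interact.** At least $n/2$ indices satisfy $\sum_t|v_{ti}|\le2c\ln n$. Choose a random set $I$ of $k=\lfloor n^{1/3}\rfloor$ of them, and put
$$e_t=4\beta^2\sum_{i,j\in I,\ i<j}|v_{ti}v_{tj}| .$$
Each pair lies in $I$ with probability at most $(2k/n)^2$, so $\mathbb E\sum_te_t=O(Tk^2/n^2)=o(1)$. Fix $I$ with $\sum_te_t=o(1)$, and set all other inputs to $1$.

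**Linearizing.** Given $z_{<t}$, view $g=\tanh(\beta\ell_t)$ as a function on $\{\pm1\}^I$. Replace it by
$$\bar g(x)=g(\mathbf 1)+\sum_{i\in I}D_ig(\mathbf 1)(x_i-1)=A_0+\sum_{i\in I}A_ix_i .$$
Since $|\tanh'|$ and $|\tanh''|$ are at most $1$, we have $|A_i|\le\beta|v_{ti}|$ and $|D_iD_jg|\le\beta^2|v_{ti}v_{tj}|$. Changing the coordinates of $\mathbf 1$ to those of $x$ one at a time gives $|g-\bar g|\le e_t$. For large $n$, therefore,
$$|A_0|+\sum_i|A_i|=\max|\bar g|\le1-\eta .$$
Using $\bar g$ as the conditional mean at every position changes the law of the chain by $o(1)$ in total variation.

**Some input is never read.** Sample the modified token $t$ using independent uniform numbers $\xi_{ti}\in[0,1]$. Scan $I$ in order, and stop at the first $i$ with
$$\xi_{ti}<\frac{|A_i|}{1-\sum_{j\in I,\,j<i}|A_j|}.$$
Output $\operatorname{sign}(A_i)x_i$ for this $i$. If there is none, output a random sign with mean $A_0/(1-\sum_i|A_i|)$. The scan stops at $i$ with probability $|A_i|$, so the token has mean $\bar g$.

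Whatever the history, the displayed threshold is at most
$$\pi_{ti}=\frac{\beta|v_{ti}|}{\eta+\beta|v_{ti}|}.$$
Let $E_i$ be the event that $\xi_{ti}\ge\pi_{ti}$ for all $t$. These events are independent and do not involve $x$. Moreover,
$$\Pr[E_i]=\prod_t\big(1+\beta|v_{ti}|/\eta\big)^{-1}\ge n^{-2c\beta/\eta}=n^{-1/4}.$$
So some $E_i$ occurs, except with probability at most $\exp(-kn^{-1/4})=o(1)$.

For any fixed randomness in $E_i$, the whole chain does not depend on $x_i$. Its last token is then uncorrelated with parity when $x_I$ is uniform. Hence the average advantage of the original model over these inputs is $o(1)$, which is less than $\gamma$ for large $n$. ∎
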